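# Uniform versus Absorbing Smoothing: A Proof from Two Elementary Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify a language-model safety detector by masking tokens (the absorbing kernel) or by replacing them at random (the uniform kernel). Chen et al. (2026) proved that, at the same clean value, the uniform kernel certifies a radius at least as large as the absorbing kernel, and that the two radii agree as the vocabulary grows. We give a simpler proof, based on one lower bound and one upper bound that hold for both kernels. The lower bound sums a product of minima, and the upper bound mixes the indicators of two events. No simulation of one kernel by the other is needed, and the absorbing certificate is the case in which the two bounds meet. The same argument gives an explicit error $d\beta/(|\mathcal V|-1)$ and extends the comparison from $\beta\le 1-1/|\mathcal V|$ to $\beta\le 1-1/(2|\mathcal V|-1)$, which is the largest possible range.

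## 1 Introduction

Safety detectors for large language models can be evaded by changing a few tokens of a prompt. Randomized smoothing (Cohen et al., 2019; Lee et al., 2019) gives provable protection by averaging the detector over noisy copies of its input. The strength of the guarantee depends on the noise, and for text the two standard choices are the **absorbing kernel** and the **uniform kernel**.

Chen et al. (2026) formulate certification as a knapsack problem and apply it to these two kernels. Their analysis culminates in a comparison, their Theorem 5.5, which we take as their main theorem. For a common clean value $p_A$, threshold $\tau$ and noise level $0<\beta\le 1-1/|\mathcal V|$, it states that

$$
\operatorname{certify}(\text{uniform},p_A,\tau,\beta,\mathcal V)\ \ge\ \operatorname{certify}(\text{absorb},p_A,\tau,\beta),
$$

with equality in the limit $|\mathcal V|\to\infty$ for fixed $0<\beta<1$ and $p_A<1$.

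Their proof, the simplest we know of, consists of three separate arguments. The first solves the absorbing problem. The second constructs a randomized map that turns absorbing noise into uniform noise, verifies its transition probabilities, and pulls base functions back through it. The third allocates mass greedily to two disjoint regions and takes a limit of the resulting expression.

We replace all three by one pair of bounds. Let $\alpha$ be the probability that a token becomes a specified other vocabulary token. The certificate $C$ at distance $d$ satisfies

$$
\big(p_A-1+\omega^d\big)_+\ \le\ C\ \le\ \big(p_A-1+\beta^d\big)_+ +d\alpha,
\qquad \omega=1-|1-\beta-\alpha|,
$$

where the upper bound holds when $d\alpha\le 1-p_A$. Setting $\alpha=0$ gives the absorbing certificate. The inequality $\omega\ge\beta$ gives the comparison, and $\alpha\to0$ gives the limit.

This paper makes two contributions. First, it proves the full theorem from the definitions, without any lemma of Chen et al., the Neyman–Pearson lemma, or likelihood ratios. Second, it obtains from the same bounds a convergence rate and the exact range of $\beta$ for which the comparison holds. The other three theorems in the main text of Chen et al. are also proved here (Theorem 4.1 and Appendix D).

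## 2 Background and Preliminaries

**Certified robustness.** A smoothing certificate is the smallest adversarial expectation among all bounded functions with a given clean expectation. On discrete spaces it can be computed by sorting likelihood ratios (Lee et al., 2019; Bojchevski et al., 2020). In hypothesis testing, the same quantity is known as a trade-off function (Dong et al., 2019).

**Overlap bounds.** A $[0,1]$-valued function cannot separate two distributions by more than their total variation distance. This classical fact has been used for smoothing by Blum et al. (2020), and it underlies the ablation certificate of Levine & Feizi (2020). Our lower bound is an instance of it. What we add is the observation that this coarse bound already suffices for the comparison, together with an equally short matching upper bound. Appendix B gives further credit.

## 3 Bounding the Certificate from Both Sides

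We first place the two kernels in one family (Sec. 3.1). We then bound the certificate of every member from below (Sec. 3.2) and from above (Sec. 3.3).

### 3.1 Formulation of the Certificate

Fix a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$, a mask symbol $[\mathrm M]\notin\mathcal V$, and a length $N\ge1$. Let $0<\beta<1$, and write $\bar\beta=1-\beta$ and $t_+=\max\{t,0\}$.

**Definition 3.1** (Token kernels). For $0\le\alpha\le\beta/(|\mathcal V|-1)$, the tokens of $x\in\mathcal V^N$ are perturbed independently according to

$$
p(z_i\mid x_i)=
\begin{cases}
\bar\beta, & z_i=x_i,\\
\alpha, & z_i\in\mathcal V\setminus\{x_i\},\\
\beta-(|\mathcal V|-1)\alpha, & z_i=[\mathrm M].
\end{cases}
$$

The *absorbing kernel* has $\alpha=0$, and the *uniform kernel* has $\alpha=\beta/(|\mathcal V|-1)$.

For a clean input $x$ and an adversarial input $x'$, let $S=\{i:x_i\ne x_i'\}$ and $d=|S|$. Write $P=p(\cdot\mid x)$ and $Q=p(\cdot\mid x')$, and let $Pf$ and $Qf$ denote expectations of a function $f$ on $(\mathcal V\cup\{[\mathrm M]\})^N$.

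**Definition 3.2** (Certificate and radius). For $p_A\in[0,1]$, the certificate at $x'$ is

$$
C(x')=\min\{\,Qf:\ 0\le f\le1,\ Pf=p_A\,\}.
$$

For a threshold $\tau$, the radius $\operatorname{certify}$ is the supremum of the integers $r$ such that $C(x')\ge\tau$ whenever $\|x-x'\|_0\le r$. It equals $-1$ if $x$ itself is not certified, and $\infty$ if every input is certified.

This is the bounded-function certificate of Chen et al. Our bounds depend on $x$, $x'$ and $N$ only through $d$. They therefore apply equally if the radius is capped at $N$ or the length is left unrestricted.

### 3.2 Lower Bounding the Certificate via Shared Mass

**Proposition 3.3.** *Let $\omega=1-|\bar\beta-\alpha|$. Then $C(x')\ge(p_A-1+\omega^d)_+$.*

*Proof.* Both $P(z)$ and $Q(z)$ are at least

$$
m(z)=\prod_{i=1}^N\min\{p(z_i\mid x_i),\,p(z_i\mid x_i')\}.
$$

For $i\notin S$, the $i$-th factor sums to $1$. For $i\in S$, the two token distributions differ only by exchanging the masses $\bar\beta$ and $\alpha$ at $x_i$ and $x_i'$, so the factor sums to $\omega$. Hence every feasible $f$ satisfies

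$$
Qf+(1-p_A)=Qf+P(1-f)\ \ge\ \sum_z m(z)=\omega^d .
$$

Since also $Qf\ge0$, the claim follows. ∎

### 3.3 Upper Bounding the Certificate via Two Events

**Proposition 3.4.** *Let $\varepsilon=1-(1-\alpha)^d$, so that $\varepsilon\le d\alpha$. If $p_A\le1-\varepsilon$, then $C(x')\le(p_A-1+\beta^d)_++\varepsilon$.*

*Proof.* By independence, the following two events have the stated probabilities.

| Event | $P$ | $Q$ |
|---|---|---|
| $A$: $z_i=x_i$ for some $i\in S$ | $1-\beta^d$ | $\varepsilon$ |
| $B$: $z_i\ne x_i'$ for all $i\in S$ | $1-\varepsilon$ | $\beta^d$ |

If $p_A\le1-\beta^d$, then $f=t\mathbf 1_A$ has $Pf=p_A$ for some $t\in[0,1]$, and $Qf\le\varepsilon$.

Otherwise $p_A$ lies between $P(A)$ and $P(B)$, so some convex combination $f$ of $\mathbf 1_A$ and $\mathbf 1_B$ has $Pf=p_A$. In both rows of the table, $Q-P=\beta^d-1+\varepsilon$. Therefore $Qf=p_A-1+\beta^d+\varepsilon$. ∎

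Intuitively, $A$ says that a clean token is visible, and $B$ says that no adversarial token is visible. Under masking, these two tests give the corner and the endpoint of the certificate curve. Random replacement misleads them only by producing the other input's token, which has probability $\varepsilon$.

## 4 Case Studies

We now apply the two bounds to the two kernels. Write

$$
h_d=(p_A-1+\beta^d)_+ .
$$

### 4.1 Certified Robustness under the Absorbing Kernel

**Theorem 4.1.** (Proof in Appendix C.1.) *For every $p_A\in[0,1]$, the absorbing certificate at distance $d$ is $C_{\mathrm{abs}}(x')=h_d$.*

This is the certificate in Theorem 5.2 of Chen et al., including its tightness. It does not depend on $\mathcal V$.

### 4.2 Certified Robustness under the Uniform Kernel

**Theorem 4.2.** (Proof in Appendix C.2.)

*(a) If $0<\beta\le1-\frac1{2|\mathcal V|-1}$, then for all $p_A$ and $\tau$,*

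$$
\operatorname{certify}(\text{uniform},p_A,\tau,\beta,\mathcal V)\ \ge\ \operatorname{certify}(\text{absorb},p_A,\tau,\beta).
$$

*(b) Fix $0<\beta<1$, $0\le p_A<1$ and $\tau$. For each distance $d$ and all sufficiently large $|\mathcal V|$,*

$$
0\ \le\ C_{\mathrm{unif}}(x')-C_{\mathrm{abs}}(x')\ \le\ \frac{d\beta}{|\mathcal V|-1}. \tag{1}
$$

*Moreover, the two certified radii are equal for all sufficiently large $|\mathcal V|$.*

Since $2|\mathcal V|-1\ge|\mathcal V|$, this contains Theorem 5.5 of Chen et al. The reason for (a) is that the absorbing certificate is determined by the shared mass alone, and the uniform kernel shares at least as much mass at each position.

**The range of $\beta$ is exact.** Suppose $\beta>1-1/(2|\mathcal V|-1)$, which for the uniform kernel means $\alpha>2\bar\beta$. Take $p_A=\alpha$ and $\tau=\alpha-\bar\beta$. Then $h_0\ge h_1=\tau$, so the absorbing radius is at least $1$. Under the uniform kernel with $S=\{i\}$, the function $f=\mathbf 1\{z_i=x_i'\}$ has $Pf=p_A$ and $Qf=\bar\beta<\tau$. The uniform radius is therefore less than $1$.

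**The rate is exact in order.** Let $d=1$, $\alpha\le\bar\beta$ and $\bar\beta\le p_A\le1-\alpha$. Then $\omega=\beta+\alpha$ and $\varepsilon=\alpha$, so Propositions 3.3 and 3.4 both give $h_1+\alpha$. The upper bound in (1) is attained.

## 5 Conclusion

The comparison between uniform and absorbing smoothing follows from the mass that two noisy inputs share and from the probabilities of two events. These calculations also determine the absorbing certificate, the exact range of the comparison, and the rate at which the two certificates merge.

## A Notations

| Symbol | Meaning |
|---|---|
| $\beta$, $\bar\beta$ | Probabilities that a token is changed and kept |
| $\alpha$ | Probability of one specified replacement token |
| $S$, $d$ | Positions where $x$ and $x'$ differ, and their number |
| $P$, $Q$ | Clean and adversarial noise distributions |
| $\omega$ | Shared mass at one position of $S$ |
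| $\varepsilon$ | $1-(1-\alpha)^d$ |
| $h_d$ | $(p_A-1+\beta^d)_+$ |

## B Additional Related Work

**The original proof.** The comparison theorem is due to Chen et al. (2026), and Proposition 3.4 adapts the limit argument in their Appendix D.4. In our notation, their two regions are $A\cap B$ and $B\setminus A$. The masses they compute involve differences of powers, and their adversarial value contains a quotient, a minimum and a maximum. We use the overlapping events $A$ and $B$ instead. These have the same gap $Q-P$, so mixing them requires no further calculation.

**Ablation certificates.** The bound $p_A-(1-\beta^d)$ is the independent-masking analogue of Theorem 1 of Levine & Feizi (2020), and it appears in this form in Scholten et al. (2023). Delattre et al. (2026) combine the absorbing and uniform certificates with Gaussian smoothing.

**Standard tools.** The product of minima in Proposition 3.3 is a Doeblin-type minorization; see Makur & Singh (2023) for its behavior under products. Mixing two tests is the usual reason that trade-off functions are convex (Dong et al., 2019). We claim no novelty for either tool.

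## C Proofs for Specific Kernels

### C.1 Proof of Theorem 4.1

For $\alpha=0$ we have $\omega=\beta$ and $\varepsilon=0$. Propositions 3.3 and 3.4 then bound $C(x')$ by $h_d$ from both sides. ∎

### C.2 Proof of Theorem 4.2

Let $\alpha=\beta/(|\mathcal V|-1)$.

**Comparison.** The hypothesis of (a) is equivalent to $\alpha\le2\bar\beta$, and hence to $\omega\ge\beta$. Proposition 3.3 and Theorem 4.1 give

$$
C_{\mathrm{unif}}(x')\ \ge\ h_d\ =\ C_{\mathrm{abs}}(x')\qquad\text{for every }x'.
$$

Thus every radius certified by the absorbing kernel is certified by the uniform kernel.

**Equality for large vocabularies.** As $|\mathcal V|\to\infty$ we have $\alpha\to0$, so eventually $\alpha\le2\bar\beta$ and $d\alpha\le1-p_A$. The preceding inequality and Proposition 3.4 then give (1).

Let $R$ be the absorbing radius, which does not depend on $\mathcal V$. If $R=\infty$, part (a) gives equality. Otherwise the absorbing certificate first fails at distance $d=R+1$, so $h_d<\tau$. Once also $d\alpha<\tau-h_d$, (1) shows that the uniform certificate fails at this distance too. The uniform radius is then at most $R$, and it is at least $R$ by (a). ∎

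## D Proofs for the Knapsack Solver and the Volumes

Theorem 4.2 uses nothing in this appendix. We include it to cover the remaining theorem statements in the main text of Chen et al. The arguments are standard.

### D.1 Optimality of the Greedy Solver (their Theorem 4.4)

Let $P$ and $Q$ be distributions on a finite set. The solver takes the points with $P(z)>0$ in increasing order of $Q(z)/P(z)$, the last one fractionally, until their $P$-mass equals $p_A$. Let $f^*$ record the fractions taken, with $f^*=0$ elsewhere. The claim is that $f^*$ minimizes $Qf$ subject to $0\le f\le1$ and $Pf=p_A$.

We use the argument of Neyman & Pearson (1933). Let $\lambda$ be the ratio of the last point taken, or $0$ if $p_A=0$. Then $f^*=1$ where $Q<\lambda P$, and $f^*=0$ where $Q>\lambda P$. Every feasible $f$ therefore satisfies $(f-f^*)(Q-\lambda P)\ge0$ pointwise. Summing gives $Qf-Qf^*\ge\lambda(Pf-Pf^*)=0$. ∎

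### D.2 Volumes (their Theorems 5.2 and 5.4)

**Absorbing kernel.** Let $P(z)>0$. If all positions of $S$ are masked, then $Q(z)=P(z)$. Otherwise some $i\in S$ has $z_i=x_i\ne x_i'$, and $Q(z)=0$. The ratios $1$ and $0$ thus carry clean masses $\beta^d$ and $1-\beta^d$.

**Uniform kernel.** Let $v(i,j)$ be the $P$-probability that $z$ differs from $x$ at $i$ positions of $S$ and from $x'$ at $j$ positions of $S$. Each position of $S$ independently matches $x$, matches $x'$, or matches neither, with probabilities $\bar\beta$, $\alpha$ and $(|\mathcal V|-2)\alpha$. The required counts are $d-i$, $d-j$ and $i+j-d$. For $0\le i,j\le d$ with $i+j\ge d$, the multinomial law gives

$$
v(i,j)=\binom di\binom i{d-j}(|\mathcal V|-2)^{i+j-d}\,\alpha^i\,\bar\beta^{\,d-i},
$$

with the convention $0^0=1$. ∎

## E Limitations

Like the original theorem, Theorem 4.2 compares bounded-function certificates at the same $p_A$. It does not compare detectors that attain different clean values under the two kernels. We also do not reprove the further results in the appendices of Chen et al., such as the symmetry of the uniform curve and its monotonicity in $|\mathcal V|$, which the comparison does not need.
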